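# THE LIMITS OF THE SOLUTION SETS OF PERTURBED MONOTONE VECTOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine all weak Painlevé-Kuratowski limits of the solution sets of a perturbed Vector Quasi-Variational Inequality with finitely many criteria in an infinite dimensional separable reflexive Banach space. The operator is continuous, bounded and monotone, and the constraint map is weakly Mosco continuous, with values uniformly inside a bounded convex domain. The perturbed operators are monotone, hemicontinuous, uniformly bounded and graph convergent, and the perturbed constraint maps are weakly Mosco continuous and Mosco convergent. A weakly closed set of solutions is a limit if and only if it carries a stable homotopy class defined by the unperturbed problem. This gives a necessary and sufficient condition for lower convergence under all such perturbations. For instance, a weakly isolated solution having only strictly positive multipliers can be stable with 2, 3 or 4 criteria, but never with 5 or 6.

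**Key words:** *Vector Quasi-Variational Inequalities, Painlevé-Kuratowski convergence, Mosco convergence, monotone operators, stable homotopy*

**Mathematics Subject Classification:** *47J20, 49J40, 49J53, 55Q10, 90C29*

## 1 Introduction

Perturbations of Variational Inequalities were studied in [15], and those of Quasi-Variational Inequalities in [10]. For Vector Quasi-Variational Inequalities, Lignola, Morgan and Scalzo [12] asked when the perturbed solution sets converge to the solution set of the limit problem. They gave conditions for upper convergence and set lower convergence aside, since it fails in general.

Lower convergence has been obtained by scalarization, under strict monotonicity conditions and for constraints not depending on the solution [3]. It has also been obtained from hypotheses on gap functions ([5], [1]). These hypotheses can be necessary as well as sufficient, but they concern the given sequence of perturbed problems. Another approach passes to approximate solutions [11]. To our knowledge, no result describes from the limit problem alone which solutions survive every perturbation, or which sets occur as limits.

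We answer both questions for the monotone perturbations of [12, Theorem 3.2]. We assume that the space is separable, reflexive and infinite dimensional, that the number $m$ of criteria is finite, and that the data satisfy the continuity and boundedness conditions of Section 2. The set of pairs (solution, multiplier) then has a *fundamental class* $\mu$ in stable homotopy, of dimension $m-1$. Our main result, Theorem 3.2, states that the possible limits are exactly the weakly closed sets of solutions that carry $\mu$. The answer is the same for all four solution concepts of [12].

Section 4 makes the criterion explicit. Where the solution set is a $d$-dimensional manifold and the multipliers are strictly positive, stability is decided by one element of the stable homotopy group of spheres $\pi^s_{m-1-d}$. These groups are needed even for linear objectives on a fixed compact convex set.

The main step is Theorem 3.1. It realizes every small finite dimensional change of an associated fixed point map, with arbitrary continuous dependence on the multiplier, by adding a *constant* to the operator and moving the constraints.

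The topological ideas are known. Stable homotopy invariants of compact fields and of families of fixed points go back to [7] and [4]. Proposition 3.1 adapts the extension argument used in [16] for fixed points and in [6] for underdetermined equations. Our use of auxiliary coordinates is related to that of duplicate strategies in [9] and [8], where changes of a best reply map are realized by changes of payoffs.

## 2 Settings and Preliminaries

Let $U$ be an infinite dimensional separable reflexive real Banach space, and let $K\subseteq U$ be nonempty, bounded, closed and convex. Let $V=\mathbb R^m$ be ordered by a closed convex pointed cone $\mathcal C$ with nonempty interior.

Given $A:K\to\mathcal L(U,V)$ and $S:K\to2^K$, the four problems of [12] ask for $u\in S(u)$ such that, for all $v\in S(u)$,

$$
\begin{array}{llll}
(WVQ): & \langle Au,v-u\rangle\notin-\operatorname{int}\mathcal C, \qquad & (VQ): & \langle Au,v-u\rangle\notin-\mathcal C\setminus\{0\},\\
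(WLVQ): & \langle Av,v-u\rangle\notin-\operatorname{int}\mathcal C, & (LVQ): & \langle Av,v-u\rangle\notin-\mathcal C\setminus\{0\}.
\end{array}
$$

Their solution sets are $WQ$, $Q$, $WL$ and $L$. For subsets of $K$, the Painlevé-Kuratowski limits Limsup and Liminf refer to weak convergence. A sequence of sets *Mosco converges* to a set if that set is both its weak upper limit and its strong lower limit.

The pair $(A,S)$ is *admissible* if:

▷ $A$ is bounded, hemicontinuous and monotone, that is, $\langle Au-Av,u-v\rangle\in\mathcal C$ for $u,v\in K$;

▷ $S$ has nonempty closed convex values, and $S(u_n)$ Mosco converges to $S(u)$ whenever $u_n\rightharpoonup u$.

A *perturbation* of $(A,S)$ is a sequence of admissible pairs $(A_n,S_n)$ such that:

(p1) for each $v\in K$ there are $v_n'\in K$ with $v_n'\to v$ and $A_nv_n'\to Av$ in norm;

(p2) the operators $A_n$ are uniformly bounded on $K$;

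(p3) $S_n(u_n)$ Mosco converges to $S(u)$ whenever $u_n\rightharpoonup u$.

These conditions correspond to assumptions iii)–v) of [12, Theorem 3.2]. A subsequence of a perturbation is a perturbation. The perturbed solution sets carry the index $n$. On the limit problem we assume:

**(H)** *$(A,S)$ is admissible, $A$ is norm continuous, and there is $r>0$ such that $S(u)+B(0,r)\subseteq K$ for all $u\in K$.*

**Multipliers.** Fix $e\in\operatorname{int}\mathcal C$ and put
$$\Delta=\{\xi\in\mathbb R^m:\ \xi\cdot e=1,\ \xi\cdot c\ge0\ \ \forall\,c\in\mathcal C\},\qquad \langle A^\xi u,v\rangle=\xi\cdot\langle Au,v\rangle .$$
The set $\Delta$ is compact, convex and of dimension $m-1$. Its points outside the relative boundary $\partial\Delta$ are *strictly positive* on $\mathcal C\setminus\{0\}$.

We call $\xi\in\Delta$ a *multiplier* of $u$ if $u\in S(u)$ and $\langle A^\xi u,v-u\rangle\ge0$ for all $v\in S(u)$. By separation, $u\in WQ$ if and only if $u$ has a multiplier. If $u$ has a strictly positive multiplier, then $u\in Q$. For admissible pairs, monotonicity and hemicontinuity give
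$$Q\subseteq L\subseteq WL\subseteq WQ. \tag{1}$$
We denote by $Z$ the set of pairs $(u,\xi)$ such that $\xi$ is a multiplier of $u$.

**A fixed point map.** Choose functionals $f_j\in U^*$ that separate points, with $\sum\|f_j\|^2\le1$. Identify $u\in U$ with $(f_j(u))_j\in H=\ell^2$, and write $(\cdot|\cdot)$ and $|\cdot|$ for the scalar product and norm of $H$. Then $|u|\le\|u\|$, the set $K$ is compact in $H$, and $|\cdot|$ induces the weak topology on $K$.

Let $P_k$ be the coordinate projection onto $\mathbb R^k\subseteq H$. Let $\rho:H\to K$ be the metric projection onto the compact cube $\{y:|y_j|\le\sup_K|f_j|\ \forall j\}$, followed by the metric projection onto $K$. It is a nonexpansive retraction, and $\rho P_k\to\rho$ uniformly on $H$.

For an admissible pair and $(y,\xi)\in H\times\Delta$, let $\Theta(y,\xi)$ be the point $x\in S(\rho y)$ such that
$$\langle A^\xi x,v-x\rangle+(x-\rho y\,|\,v-x)\ge0\qquad\forall\,v\in S(\rho y). \tag{2}$$
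It exists and is unique, because (2) is a strictly monotone hemicontinuous Variational Inequality on a weakly compact convex set. Writing $\operatorname{Fix}t=\{(y,\xi):y=t(y,\xi)\}$, we have $Z=\operatorname{Fix}\Theta$.

**Proposition 2.1** *For an admissible pair, the map $\Theta:H\times\Delta\to H$ is uniformly continuous. For every perturbation, the corresponding maps $\Theta_n$ converge uniformly to $\Theta$. In particular, $\operatorname{Limsup}WQ_n\subseteq WQ$.*

*Proof.* Let $(b_n,\xi_n)\to(b,\xi)$ in $K\times\Delta\subseteq H\times\Delta$, and put $x_n=\Theta_n(b_n,\xi_n)$. Along any subsequence with $x_n\rightharpoonup x$, we have $x\in S(b)$. Given $v\in S(b)$, take $v_n\in S_n(b_n)$ converging strongly to $v$, and $v_n'$ as in (p1). By (2), (p2) and monotonicity,
$$0\le\langle A_n^{\xi_n}v_n',v_n'-x_n\rangle+(x_n-b_n\,|\,v_n-x_n)+o(1).$$
Hence $\langle A^\xi v,v-x\rangle+(x-b\,|\,v-x)\ge0$. Replacing $v$ by $x+\lambda(v-x)$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $x=\Theta(b,\xi)$.

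For the constant perturbation this proves continuity. The assertions follow because all these maps factor through the compact set $K\times\Delta$. □

**The fundamental class.** For $X\subseteq H\times\Delta$ and $G\subseteq H$, put
$$\partial X=X\cap(H\times\partial\Delta),\qquad X_G=X\cap(G\times\Delta).$$

Let $\Omega_j(X,X_0)$ be the *framed bordism group* [18]. Its elements are bordism classes of maps $(M,\partial M)\to(X,X_0)$, where $M$ is a compact $j$-manifold with a stable trivialization of its tangent bundle. This homology theory is stable homotopy, and $\Omega_j(\text{point})=\pi_j^s$ is the $j$-th stable homotopy group of spheres, which is zero for $j<0$. For a compact pair in $H\times\Delta$ or in $H$, the Čech group $\check\Omega_j(X,X_0)$ is the inverse limit of $\Omega_j(N,N_0)$ over pairs of open neighborhoods.

A map $t:H\times\Delta\to H$ is *finite* if $t(y,\xi)=\tau(P_ky,\xi)$ for some bounded continuous $\tau:\mathbb R^k\times\Delta\to\mathbb R^k$. Let $\mathcal T$ be the set of uniform limits of finite maps. It contains $\Theta$, which is the limit of $P_k\Theta(P_k\cdot,\cdot)$. Each $t\in\mathcal T$ has relatively compact range. Therefore the bounded open sets
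$$O_\varepsilon(t)=\{(y,\xi):|y-t(y,\xi)|<\varepsilon\}$$
form a base of neighborhoods of the compact set $\operatorname{Fix}t$.

Give $\Delta$ a smooth structure through a fixed homeomorphism with a closed ball. A finite map is *regular* if $\tau$ is smooth and $0$ is a regular value of $y-\tau(y,\xi)$ and of its restriction to $\mathbb R^k\times\partial\Delta$. Its fixed point set is then a compact $(m-1)$-manifold, framed by the differential of $y-\tau$. Increasing $k$ does not change the stable framing. By Sard's theorem, regular maps are dense in $\mathcal T$.

Two regular maps at uniform distance less than $\varepsilon$ from $t\in\mathcal T$ are joined by a segment, which a small change makes transversal. Their fixed point manifolds thus define the same element
$$\mu_\varepsilon(t)\in\Omega_{m-1}\big(O_\varepsilon(t),\partial O_\varepsilon(t)\big).$$
These elements are compatible and define $\mu(t)\in\check\Omega_{m-1}(\operatorname{Fix}t,\partial\operatorname{Fix}t)$. Since one regular map serves for all maps near $t$, this class is constant along any path in $\mathcal T$ with constant fixed point set. We omit $t$ from the notation when $t=\Theta$.

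**Definition 2.1** The *fundamental class* of $(A,S)$ is $\mu\in\check\Omega_{m-1}(Z,\partial Z)$. For a weakly closed set $F\subseteq WQ$, let $\mu_F$ be its image in $\check\Omega_{m-1}(Z,\partial Z\cup Z_F)$. We call $F$ a *carrier* if $\mu_F=0$.

A weakly closed subset of $WQ$ that contains a carrier is a carrier. We shall use three classical facts.

**Proposition 2.2**

a) (Pontryagin-Thom; see [18], [6]) *Let $X$ be open in $\mathbb R^k\times\Delta$, with $k\ge m+3$. Taking the framed preimage of a regular value identifies $\Omega_{m-1}(X,\partial X)$ with the compactly supported maps $X\to S^k$, modulo compactly supported homotopy. This identification is compatible with inclusions of open sets.*

b) (Exact cohomotopy sequence [17]) *Let $(Y,Y_0)$ be a compact metric pair with $\dim Y\le2k-4$. Let $g:Y\to\mathbb R^k$ be continuous, with $|g|\ge\eta>0$ on $Y_0$, and let $q:\mathbb R^k\to S^k$ collapse $\{|w|\ge\eta\}$ to the base point. If $q\circ g$ is null-homotopic relative to $Y_0$, then $g|_{Y_0}$ has a nowhere vanishing continuous extension to $Y$.*

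c) (Excision and agreement on polyhedra; see [13]) *If $(X,X_0)$ is a compact pair and $X\setminus X_0$ is the interior of a closed topological $d$-disc in $X$, then collapsing $X_0$ gives $\check\Omega_j(X,X_0)\cong\pi^s_{j-d}$.*

## 3 Limits of Solution Sets

The operators $A_n^\xi$ must be monotone and linear in $\xi$, and the constraints cannot depend on $\xi$. We first show that, in the limit, these restrictions have no effect on the fixed point sets. We then describe all limits, and show by examples that the assumptions on the dimensions are needed.

**Theorem 3.1** *Assume (H), and let $(t_n)_n$ be finite maps converging uniformly to $\Theta$. Then there are a perturbation $(A_n,S_n)$ and numbers $\beta_n\to0$ such that:*

i) *$A_nu=Au+\Lambda_n$, where $\Lambda_n\in\mathcal L(U,V)$ and $\|\Lambda_n\|\to0$;*

ii) *for large $n$ and every $\xi\in\Delta$, there is a bijection $y\mapsto u$ from the fixed points of $t_n(\cdot,\xi)$ onto the points of $WQ_n$ having multiplier $\xi$, with $|u-y|\le\beta_n$.*

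*Proof.* We build a finite dimensional problem in which two auxiliary variables record the fixed point and the multiplier. Its operator need not be monotone. We then reproduce it in $U$ by slightly tilting the constraint sets.

*Step 1: finite dimensional constraints.* By Michael's selection theorem [14, Lemma 5.2], there are weak-to-norm continuous selections $s_1,s_2,\dots$ of $S$ whose values are dense in each $S(u)$. Using Schauder projections, approximate each $s_j$, $j\le n$, within $1/n$ in norm by a weak-to-norm continuous map $s_j^n$ with values in a polytope contained in $\operatorname{int}K$. Put
$$S_n'(u)=\operatorname{conv}\{s_1^n(u),\dots,s_n^n(u)\}.$$
Every point of $S_n'(u)$ is within $1/n$ of $S(u)$, and $s_j^n(u_n)\to s_j(u)$ when $u_n\rightharpoonup u$. Thus $(A,S_n')$ is a perturbation. Let $\Theta_n'$ be its maps (2), and put
$$c_n=t_n-\Theta_n',\qquad\delta_n=1/n+\sup|c_n| .$$
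By Proposition 2.1, $\delta_n\to0$.

Choose a polytope $\Pi_n\subseteq\operatorname{int}K$ that contains all values of $S_n'$ and is $1/n$-dense in $K$ for $|\cdot|$. We now fix $n$ and omit it from the auxiliary objects.

*Step 2: an auxiliary problem.* The set $\Pi+c(H\times\Delta)$ lies in a closed ball $D$, centered at $0$, of a finite dimensional subspace $H_0\subseteq H$. Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^m$, and put $\hat\xi=-\xi/|\xi|$. Since $\xi\mapsto\hat\xi$ is injective on $\Delta$, Tietze's theorem gives a continuous map
$$\chi:\mathbb B\to\Delta\quad\text{with}\quad\chi(\hat\xi)=\xi .$$
For $w=(x,y,z)\in\Sigma:=\Pi\times D\times\mathbb B$, define
$$\bar y(w)=x+c(y,\chi(z)),\qquad b(w)=\rho\,\bar y(w),$$
$$\tilde S(w)=S'(b(w))\times\{\bar y(w)\}\times\mathbb B\subseteq\Sigma,$$
$$\tilde A(w)(x',y',z')=\langle Ax,x'\rangle+(x-b(w)\,|\,x')\,e+\delta z' .$$
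Since $\rho$ is nonexpansive and fixes $x$, we have $|b(w)-x|\le\delta$. Consider the scalarized problem
$$w\in\tilde S(w),\qquad\xi\cdot\tilde A(w)(w'-w)\ge0\quad\forall\,w'\in\tilde S(w). \tag{3}$$

It splits over the three factors. The third gives $z=\hat\xi$, so $\chi(z)=\xi$. The second gives $y=x+c(y,\xi)$, so $b(w)=\rho y$. The first then says that $x=\Theta'(y,\xi)$. Hence $y=t(y,\xi)$.

Conversely, if $y=t(y,\xi)$ and $x=\Theta'(y,\xi)$, then $y=x+c(y,\xi)\in D$ and $(x,y,\hat\xi)$ solves (3). Thus the solutions of (3) are exactly
$$w=\big(\Theta'(y,\xi),\,y,\,\hat\xi\big)\quad\text{with}\quad y=t(y,\xi), \tag{4}$$
and they satisfy $|x-y|\le\delta$.

*Step 3: embedding and tilting.* Since $\dim U=\infty$, there is an injective linear map $J:H_0\times\mathbb R^m\to U$ whose range meets $\operatorname{span}\Pi$ only at $0$. Define $\iota(x,y,z)=x+J(y,z)$ on $\operatorname{span}\Pi\times H_0\times\mathbb R^m$, and let $U_1$ be its range. Since $A$ is continuous, we can multiply $J$ by a small number so that
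$$\iota w\in K,\qquad\|\iota w-x\|\le\delta,\qquad\|A(\iota w)-Ax\|\le\delta\qquad\forall\,w\in\Sigma .$$
For $w,w'\in\Sigma$, the error
$$E(w,w')=\tilde A(w)(w'-w)-\langle A(\iota w),\iota w'-\iota w\rangle$$
then satisfies $|E(w,w')|\le a\delta$, where $a$ depends only on $K$, $e$ and $\sup_K\|A\|$.

We claim that there are linear maps $R:\mathbb R^m\to U$ and $\Gamma:U\to\mathbb R^m$ such that, for all $w\in\Sigma$,
$$\Gamma R=I,\quad\Gamma|_{U_1}=0,\quad\|R\|\le\sqrt m,\quad\|\Gamma\|\le3\sqrt m,\quad\|A(\iota w)R\|\le\tfrac12\sqrt\delta . \tag{5}$$

Take a finite $\frac12\sqrt{\delta/m}$-net of the compact set $A(\iota\Sigma)\subseteq\mathcal L(U,V)$. Take also finitely many functionals $\varphi_i$ of norm one with $\|u_1\|\le2\max_i|\varphi_i(u_1)|$ on $U_1$. The common kernel of all these maps has finite codimension, so it contains an $m$-dimensional subspace $U_2$. For $u_1\in U_1$ and $u_2\in U_2$ we get $\|u_1\|\le2\|u_1+u_2\|$, and hence $\|u_2\|\le3\|u_1+u_2\|$.

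Let $R$ map the standard basis onto an Auerbach basis of $U_2$. Extend the coordinate functionals of that basis by zero on $U_1$, and then to $U$ by the Hahn-Banach theorem. They have norm at most $3$ and define $\Gamma$. This proves (5).

Put $\Lambda_n=\sqrt\delta\,\Gamma$ and $A_n=A+\Lambda_n$. These operators are monotone and satisfy (p1), (p2) and i). The matrix
$$M(w)=A_n(\iota w)R=\sqrt\delta\,I+A(\iota w)R$$
is invertible, with $\|M(w)^{-1}\|\le2/\sqrt\delta$. Define
$$\phi_w(w')=\iota w'+R\,M(w)^{-1}E(w,w').$$
This map is affine in $w'$, and $\phi_w(w)=\iota w$. With $\gamma=2a\sqrt{m\delta}$, we have
$$\|\phi_w(w')-\iota w'\|\le\gamma,\qquad\langle A_n(\iota w),\phi_w(w')-\iota w\rangle=\tilde A(w)(w'-w). \tag{6}$$

*Step 4: the constraint map.* On the compact set
$$K_1=K\cap\{\iota w+u_2:\ w\in\Sigma,\ u_2\in U_2,\ \|u_2\|\le\gamma\}$$
put $\omega(\iota w+u_2)=w$. We extend $\omega$ to a weakly continuous map $K\to\Sigma$ whose first component $\omega_1$ satisfies
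$$|\omega_1(u)-u|<2\delta+\gamma\qquad\forall\,u\in K. \tag{7}$$
A Tietze extension into the convex set $\Sigma$ satisfies (7) near $K_1$. The map sending $u$ to $(x,0,0)$, where $x$ is the point of $\Pi$ nearest to $u$ in $H$, satisfies (7) everywhere. A convex combination of the two maps, weighted by a Urysohn function, gives $\omega$.

Now define
$$S_n(u)=\phi_{\omega(u)}\big(\tilde S(\omega(u))\big).$$
These sets are nonempty, compact and convex. They depend continuously on $u$, from the weak topology to the Hausdorff metric of the norm. By (6) and (7), the Hausdorff distance from $S_n(u)$ to $S_n'(b(\omega(u)))$ is at most $\delta+\gamma$, and
$$|b(\omega(u))-u|\le3\delta+\gamma .$$
Since $\delta$ and $\gamma$ tend to zero as $n\to\infty$, condition (p3) for $(S_n')$ gives (p3) for $(S_n)$. By (H), $S_n(u)\subseteq K$ for all $u$ when $n$ is large. For the finitely many other indices we use $(A,S)$. Thus $(A_n,S_n)$ is a perturbation.

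Suppose that $u\in S_n(u)$, and put $w=\omega(u)$. Then $u=\phi_w(w')$ for some $w'\in\tilde S(w)$. By (6), $u\in K_1$, so $\omega(u)=w'$. Hence $w=w'\in\tilde S(w)$ and $u=\iota w$. Conversely, $w\in\tilde S(w)$ implies $\iota w\in S_n(\iota w)$.

By the identity in (6), $\iota w$ has multiplier $\xi$ exactly when $w$ solves (3). Together with (4), this proves ii) with $\beta_n=2\delta_n$. □

The next result provides the maps to which Theorem 3.1 will be applied.

**Proposition 3.1** *Let $F$ be a carrier and $\varepsilon>0$. Then there is a finite map $t'$ such that, with distances taken in $H$:*

i) *$\sup|t'-\Theta|\le4\varepsilon$;*

ii) *$\operatorname{dist}(y,F)<\varepsilon$ for every $(y,\xi)\in\operatorname{Fix}t'$;*

iii) *for each $u\in F$ there is $(y,\xi)\in\operatorname{Fix}t'$ with $\xi\notin\partial\Delta$ and $|y-u|<2\varepsilon$.*

*Proof.* Put $O=O_\varepsilon$. Let $G$ and $G'$ be the open neighborhoods of $F$ in $H$ of radii $\varepsilon$ and $\varepsilon/2$.

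*Step 1: $\mu_\varepsilon$ comes from $\Omega_{m-1}(O_G,\partial O_G)$.* Put $O'=O_{\varepsilon/2}$. Let $\kappa:\Delta\to\Delta$ push a thin open collar $\Delta_0$ radially onto $\partial\Delta$. By uniform continuity of $\Theta$, we may assume that $\mathrm{id}\times\kappa:(O',\partial O')\to(O,\partial O)$ is homotopic to the inclusion. The pair
$$\big(O',\ O'_{G'}\cup(O'\cap(H\times\Delta_0))\big)$$
is a neighborhood of $(Z,\partial Z\cup Z_F)$, and $\mathrm{id}\times\kappa$ maps it into $(O,\partial O\cup O_{G'})$. Since $F$ is a carrier, $\mu_\varepsilon$ vanishes in $\Omega_{m-1}(O,\partial O\cup O_{G'})$.

By the exact sequence of the triple, $\mu_\varepsilon$ comes from $\Omega_{m-1}(\partial O\cup O_{G'},\partial O)$. Since $\overline{G'}\subseteq G$, the set $\partial O\setminus O_G$ can be excised from this pair. This proves the claim.

*Step 2: removing fixed points.* Choose a regular map $t$ with $\sup|t-\Theta|<\varepsilon/2$. By Step 1, $\operatorname{Fix}t$ is framed bordant in $(O,\partial O)$ to a manifold mapped into $O_G$. The bordism has compact image. Composing it with $P_k\times\mathrm{id}$, for any sufficiently large $k\ge m+3$, places it in
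$$X=O\cap(\mathbb R^k\times\Delta),$$
leaves $\operatorname{Fix}t$ unchanged, and keeps the other end in $X_G$.

Put $g(y,\xi)=y-t(y,\xi)$ on $\mathbb R^k\times\Delta$. Then $|g|>\varepsilon/2$ outside $X$, and $|g|\le3\varepsilon/2$ on $\overline X$. Let $q$ collapse $\{|w|\ge\varepsilon/2\}$. By Proposition 2.2 a), $q\circ g$ is homotopic, with compact support in $X$, to a map supported in $X_G$.

Consequently $q\circ g$ is null-homotopic on $Y=\overline X\setminus(G\times\Delta)$ relative to $Y_0=Y\setminus X$. Since $\dim Y\le k+m-1\le2k-4$, Proposition 2.2 b) gives a nowhere vanishing extension of $g|_{Y_0}$ to $Y$.

Glue this extension to $g$ outside $X$, and extend over $X_G$ by Tietze's theorem. On $X$, project the values radially onto the ball of radius $2\varepsilon$. The resulting continuous map $g'$ equals $g$ outside $X$, has norm at most $2\varepsilon$ on $X$, and can vanish only in $X_G$.

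*Step 3: adding fixed points.* Take a finite $\varepsilon$-net $\{u_i\}$ of $F$ and a multiplier of each $u_i$. Since $O_G$ is open, we can choose $k$ in Step 2 so large that $|P_ku_i-u_i|<\varepsilon$ and $(P_ku_i,\xi_i)\in X_G$ for some $\xi_i\notin\partial\Delta$.

Let $\lambda:\mathbb R^k\times\Delta\to[0,1]$ be continuous, equal to $1$ outside $X$, and zero exactly at these points. The finite map $t'$ defined by $y-\lambda g'$ satisfies i)–iii). □

We can now describe all limits.

**Theorem 3.2** *Assume (H), and let $F\subseteq K$ be weakly closed. Then the following statements are equivalent:*

i) *for some perturbation, $F$ is the Limsup of one of the sequences $(Q_n)$, $(L_n)$, $(WL_n)$, $(WQ_n)$;*

ii) *$F\subseteq WQ$ and $F$ is a carrier;*

iii) *for some perturbation with $A_n=A+\Lambda_n$, where $\Lambda_n$ is constant and $\|\Lambda_n\|\to0$, all four sequences converge weakly to $F$ in the sense of Painlevé-Kuratowski.*

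*Proof.* Clearly iii) implies i).

Assume i). By (1) and Proposition 2.1, $\operatorname{Limsup}Q_n\subseteq F\subseteq WQ$. Fix $\xi_0\in\Delta\setminus\partial\Delta$ and put
$$t_n(y,\xi)=\Theta_n\big(y,(1-\tfrac1n)\xi+\tfrac1n\xi_0\big).$$
These maps belong to $\mathcal T$ and converge uniformly to $\Theta$. If $(y,\xi)\in\operatorname{Fix}t_n$, then $y$ has a strictly positive multiplier in the $n$-th problem, so $y\in Q_n$. Hence the sets $\operatorname{Fix}t_n\subseteq K\times\Delta$ accumulate only on $Z_F$.

Let $(N,N_0)$ be a pair of open neighborhoods of $(Z,\partial Z\cup Z_F)$. Choose $\varepsilon$ with $O_\varepsilon\subseteq N$ and $\partial O_\varepsilon\subseteq N_0$. For large $n$ we have $\sup|t_n-\Theta|<\varepsilon$ and $\operatorname{Fix}t_n\subseteq N_0$. A regular map close enough to $t_n$ has the same two properties. Its fixed point manifold represents $\mu_\varepsilon$ and lies in $N_0$, so it is zero in $\Omega_{m-1}(N,N_0)$. This proves ii).

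Assume ii). Apply Proposition 3.1 with $\varepsilon=1/n$, and then Theorem 3.1 to the resulting maps. Properties ii) and iii) of Proposition 3.1 give
$$\operatorname{Limsup}WQ_n\subseteq F\subseteq\operatorname{Liminf}Q_n .$$
Statement iii) follows from (1). □

**Remark 3.1** The theorem shows that the carriers do not depend on the choices of $e$ and $(f_j)$. It also shows that the possible limits do not change if (p1) is strengthened to pointwise or uniform convergence.

Suppose in addition that $\langle A^\xi u-A^\xi v,u-v\rangle\ge c\|u-v\|^2$ for some $c>0$ and all $\xi\in\Delta$. For perturbations with $A_n\to A$ uniformly, the theorem then holds in the norm topology. Indeed, let $u_n\rightharpoonup u$ be perturbed solutions with multipliers $\xi_n$, and choose $v_n\in S_n(u_n)$ with $v_n\to u$. Then
$$c\|u_n-u\|^2\le\langle A_n^{\xi_n}u_n,u_n-v_n\rangle+o(1)\le o(1).$$

The implication from ii) to iii) can fail when $U$ is finite dimensional.

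**Example 3.1** Let $U=V=\mathbb R$, $K=[-2,2]$, $A=0$ and $S(u)=[-1,1]$. Since $Z$ is an interval and $\mu$ has dimension zero, $F=\{-\frac12,\frac12\}$ is a carrier.

Suppose that perturbed solutions $u_n^\pm$ tend to $\pm\frac12$. For large $n$ they are interior to $S_n(u_n^\pm)$, so $A_nu_n^\pm=0$. Monotonicity gives $A_n0=0$, and $0\in S_n(0)$ for large $n$. Thus $0\in WQ_n$, and $F$ is not a limit.

When $V$ is infinite dimensional, even upper convergence can fail. Theorem 3.2 of [12], which is stated for reflexive $V$, therefore needs an additional assumption in that case.

**Example 3.2** Let $U=\ell^2$, with standard basis $(e_n)$, let $V=\mathbb R\times\ell^2$, and let $\mathcal C=\{(\lambda,v):\lambda\ge\|v\|\}$. Put $\langle A_nu,v\rangle=\langle Au,v\rangle=(2v_1,v)$, and let all constraint sets be the closed unit ball.

For $n\ge2$, the point $-(2e_1+e_n)/\sqrt5$ solves $(WVQ)$, with multiplier $(1,e_n)$. The weak limit of these points is interior to the ball. It is not a solution, because the direction $-e_1$ has image $(-2,-e_1)\in-\operatorname{int}\mathcal C$.

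## 4 Lower Convergence of Solutions

A solution $u\in WQ$ is *stable* if $u\in\operatorname{Liminf}WQ_n$ for every perturbation.

**Corollary 4.1** *Assume (H). A solution is stable if and only if it belongs to every carrier. The same notion results if $WQ_n$ is replaced by $Q_n$, $L_n$ or $WL_n$. In particular, $WQ_n$ converges weakly to $WQ$ for every perturbation if and only if $WQ$ is the only carrier.*

*Proof.* If $u$ is not in the Liminf of one of the four sequences, then it is not in the Limsup of some subsequence. By Theorem 3.2, that Limsup is a carrier. Conversely, a carrier that misses $u$ is the limit of all four sequences for some perturbation. □

To compute with this criterion, we use convexity of the fibers of $Z$.

**Proposition 4.1** *Let $p$ be the projection of $H\times\Delta$ onto either factor, and assume that $p|_Z$ has convex fibers. Let $O\supseteq Z$ be open. Then, for small $\varepsilon$, there is a continuous section $\zeta:p(O_\varepsilon)\to O$ of $p$ such that the segment from $w$ to $\zeta(p(w))$ lies in $O$ for every $w\in O_\varepsilon$.*

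*Proof.* For small $\varepsilon$, the convex hull of each fiber of $O_\varepsilon$ lies in $O$. Otherwise, take $\varepsilon_i\to0$ and fibers for which this fails. Along a subsequence, their base points converge to some $b\in p(Z)$. The fibers then eventually lie in a convex neighborhood of the compact convex set $Z\cap p^{-1}(b)$ that is contained in $O$, a contradiction.

It remains to glue locally constant sections of $O_\varepsilon$ with a partition of unity. □

**Theorem 4.1** *Assume (H), and let $u\in WQ$ be such that:*

i) *every multiplier of $u$ is strictly positive;*

ii) *$u$ has an open neighborhood in $WQ$, for the weak topology, homeomorphic to $\mathbb R^d$, where $d\ge0$.*

*Then $\mu$ and a chart at $u$ determine an element*
$$\operatorname{ind}(u)\in\pi^s_{m-1-d},$$
*and $u$ is stable if and only if $\operatorname{ind}(u)\ne0$. In particular, $u$ is not stable if $d\ge m$ or if $m-1-d\in\{4,5,12,61\}$.*

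*Proof.* Let $p$ be the projection onto $H$. The fibers of $p|_Z$ are sets of multipliers, so they are convex. By i), the compact set $p(\partial Z)$ misses $u$. In the chart, choose a closed disc around $u$ that misses $p(\partial Z)$, and let $F$ be the complement of its interior in $WQ$. Then $\partial Z\subseteq Z_F$. Using Proposition 2.2 c), put
$$\operatorname{ind}(u)=p_*\mu_F\in\check\Omega_{m-1}(WQ,F)\cong\pi^s_{m-1-d}.$$
This element does not change when the disc is shrunk. By Corollary 4.1, it suffices to prove that $p_*\mu_F=0$ implies $\mu_F=0$.

Given a pair $(N,N_0)$ of open neighborhoods of $(Z,Z_F)$, choose open sets $O\supseteq Z$ and $G\supseteq F$ with $O\subseteq N$ and $O_G\subseteq N_0$. By Proposition 4.1, for small $\varepsilon$ the inclusion of $(O_\varepsilon,(O_\varepsilon)_G)$ into $(O,O_G)$ is homotopic to $\zeta\circ p$. The latter map factors through $(p(O_\varepsilon),p(O_\varepsilon)\cap G)$, which is a neighborhood of $(WQ,F)$. The implication follows.

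The last assertion holds because $\pi_j^s=0$ for $j<0$, for $j=4,5,12$ [19] and for $j=61$ [20]. □

In the two examples of this section, $\mathcal C=[0,+\infty[^m$ and $U=\mathbb R^m\times\mathbb R^k\times\ell^2$, with points $(z,y,u')$. The operator is constant: $Au$ is the projection onto the first factor. The set $K$ is a large ball. After rescaling the norm, we take the coordinates of $(z,y)$ as the first $m+k$ functionals $f_j$, and let the others depend only on $u'$. The notation $\mathbb B$, $\hat\xi$, $\chi$ is that of the proof of Theorem 3.1.

The first example shows that every element of $\pi^s_{m-1}$ is the index of an isolated solution.

**Example 4.1** Represent a given element of $\pi^s_{m-1}$ by $\alpha:S^{k+m-2}\to S^{k-1}$, and fix $\xi_0\in\Delta\setminus\partial\Delta$. Choose a bounded continuous $\tau:\mathbb R^k\times\Delta\to\mathbb R^k$ such that, near $(0,\xi_0)$, the map $h=y-\tau$ is the positively homogeneous extension of $\alpha$ centered at that point. Put
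$$S(z,y,u')=\mathbb B\times\{\tau(y,\chi(z))\}\times\{0\}.$$
The solutions with multiplier $\xi$ are the points $(\hat\xi,y,0)$ with $h(y,\xi)=0$. So $u_0=(\hat\xi_0,0,0)$ is isolated and has the unique multiplier $\xi_0$.

Consider the finite map $t=(\hat\xi,\tau(y,\xi),0)$. A fixed point of $(1-\lambda)\Theta+\lambda t$, with $0<\lambda\le1$, lies in $K$ and has $z\in\mathbb B$. By (2), the first component $z_1$ of $\Theta$ at that point satisfies $\xi\cdot(z-z_1)\ge|z-z_1|^2$. Also $\xi\cdot(z-\hat\xi)\ge0$, with equality only for $z=\hat\xi$. Since $z=(1-\lambda)z_1+\lambda\hat\xi$, it follows that $z=\hat\xi$, and then that $h(y,\xi)=0$.

The fixed point set is therefore $Z$ along the whole segment, and $\mu=\mu(t)$. Near $(u_0,\xi_0)$, the displacement of $t$ is $(z-\hat\xi,h(y,\xi))$, a suspension of $h$. Hence $\operatorname{ind}(u_0)$ is, up to an orientation convention, the stable class of $\alpha$.

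Thus there are problems with $m$ criteria having a stable, weakly isolated solution with only strictly positive multipliers if and only if $\pi^s_{m-1}\ne0$. For $m=2,3,4,5,6$ these groups are $\mathbb Z/2$, $\mathbb Z/2$, $\mathbb Z/24$, $0$, $0$. When $m\ge2$, no single scalarization detects the stability of $u_0$: a small change of $\xi_0$ removes all nearby solutions of the scalar problem.

We turn to limit problems that are Vector Variational Inequalities. The perturbed constraints may still depend on the solution.

**Theorem 4.2** *Assume (H), let $S$ be constant, and let $F\subseteq WQ$ be weakly closed. Then:*

i) *$F$ is a carrier if and only if, for every open $N\supseteq Z_F$, there are a compact framed $(m-1)$-manifold $M$ and a map $(M,\partial M)\to(N,\partial N)$ whose projection to $(\Delta,\partial\Delta)$ has degree one;*

ii) *if $m=2$ and $\xi_1,\xi_2$ are the endpoints of $\Delta$, then $F$ is a carrier if and only if it contains a weakly connected set that meets the solution sets of both scalar Variational Inequalities defined by $A^{\xi_1}$ and $A^{\xi_2}$.*

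*Proof.* Let $p$ be the projection onto $\Delta$. The fibers of $p|_Z$ are solution sets of monotone Variational Inequalities, so they are nonempty and convex. The degree identifies $\Omega_{m-1}(\Delta,\partial\Delta)$ with $\mathbb Z$. Moreover $p_*\mu_\varepsilon=1$, because $y-\tau(y,\xi)$ has Brouwer degree one when $\tau$ is bounded.

Necessity in i) now follows from Step 1 of Proposition 3.1, since the set $O_G$ used there lies in $N$ for small $\varepsilon$.

For sufficiency, let $(N,N_0)$ be a pair of open neighborhoods of $(Z,\partial Z\cup Z_F)$. Choose an open $O\supseteq Z$ with $O\subseteq N$ and $\partial O\subseteq N_0$. By Proposition 4.1, for small $\varepsilon$ the inclusion $(O_\varepsilon,\partial O_\varepsilon)\to(O,\partial O)$ is homotopic to $\zeta\circ p$. Therefore:

(∗) *all classes of degree one in $\Omega_{m-1}(O_\varepsilon,\partial O_\varepsilon)$ have the same image in $\Omega_{m-1}(O,\partial O)$.*

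By assumption, one such class is represented in $O_\varepsilon\cap N_0$. So $\mu$ vanishes in $\Omega_{m-1}(N,N_0)$, which proves i).

For $m=2$, the condition in i) says that every neighborhood of $Z_F$ contains a path from level $\xi_1$ to level $\xi_2$. This holds exactly when $Z_F$ contains a compact connected set meeting both levels. In one direction, take a Hausdorff limit of such paths. In the other, use that connected open subsets of $H\times\Delta$ are path connected.

Finally, the projection $Z\to WQ$ has connected fibers. Hence both images and preimages of compact connected sets are connected, and ii) follows. □

The necessity in ii) is in the spirit of Browder's continuation theorem [2]. With more criteria, homotopy groups of spheres appear even when both $A$ and $S$ are constant.

**Example 4.2** Let $m\ge2$, and let $\alpha:\partial\Delta\cong S^{m-2}\to S^{k-1}$ be continuous. Fix $\xi_0\in\Delta\setminus\partial\Delta$, and extend $\alpha$ to $\Delta\setminus\{\xi_0\}$ so that it is constant on rays from $\xi_0$. With $D^k$ the closed unit disc, put
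$$W=\{(\hat\xi,\alpha(\xi),0):\xi\in\Delta\setminus\{\xi_0\}\}\ \cup\ \big(\{\hat\xi_0\}\times D^k\times\{0\}\big).$$
This set is compact. Let $S(u)=\operatorname{conv}W$ for all $u$. Since $\hat\xi$ is the only minimizer of $\xi\cdot z$ on $\mathbb B$, we have $WQ=W$, and each solution has one multiplier. We identify $Z$ with $W$.

We claim that *$WQ_n$ converges weakly to $WQ$ for every perturbation if and only if the stable homotopy class of $\alpha$ is nonzero.*

Write $\xi_{\lambda,\eta}=\xi_0+\lambda(\eta-\xi_0)$ for $\eta\in\partial\Delta$ and $0\le\lambda\le1$. Define $\psi:(\Delta,\partial\Delta)\to(Z,\partial Z)$ by
$$\psi(\xi_{\lambda,\eta})=\begin{cases}(\hat\xi_0,\ 2\lambda\alpha(\eta),\ 0)&\text{if }\lambda\le\frac12,\\ (\hat\xi_{2\lambda-1,\eta},\ \alpha(\eta),\ 0)&\text{if }\lambda\ge\frac12.\end{cases}$$
Its projection to $\Delta$ has degree one, so $\psi$ represents $\mu$ by (∗). Collapsing the complement of the open disc in $W$ turns $\psi$ into the suspension of $\alpha$. By Theorem 4.1, the points of the open disc are stable exactly when the stable class of $\alpha$ is nonzero.

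A map of degree one is onto. By Theorem 4.2 i), every carrier therefore contains the unique solution with multiplier $\xi$, for each $\xi\ne\xi_0$. Since carriers are closed, Corollary 4.1 proves the claim.

For $m=5$ and $k=3$, convergence holds for every perturbation when $\alpha$ is the Hopf map. It fails for some perturbation when $\alpha$ represents twice the Hopf class. The analogous obstruction in ordinary homology lies in $H_4(S^3)=0$ and cannot distinguish the two cases.

## 5 Conclusions

For finitely many criteria in an infinite dimensional separable reflexive space, under assumption (H) and for the perturbations of Section 2, we have proved that:

▷ The possible weak limits of the solution sets are exactly the carriers of the fundamental class. They are the same for all four solution concepts.

▷ Every such limit is reached by moving the constraints and adding constants to the operator.

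▷ A solution survives all perturbations if and only if it lies in every carrier. On a $d$-dimensional manifold piece with strictly positive multipliers, this is decided by an element of $\pi^s_{m-1-d}$.

▷ For a bicriteria Vector Variational Inequality, the limits are the weakly closed sets of solutions that connect the solution sets of the two extreme scalar problems.

We have not characterized the limits when $U$ is finite dimensional, or when the perturbed constraints are required to be independent of the solution. In those cases every limit is still a carrier, by the same proof, but the construction of Theorem 3.1 is not available.

## References

[1] L.Q. Anh, T. Bantaojai, N.V. Hung, V.M. Tam and R. Wangkeeree, Painlevé-Kuratowski convergences of the solution sets for generalized vector quasi-equilibrium problems, *Comput. Appl. Math.* 37 (2018) 3832–3845.

[2] F.E. Browder, On continuity of fixed points under deformations of continuous mappings, *Summa Brasil. Math.* 4 (1960) 183–191.

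[3] Y.H. Cheng and D.L. Zhu, Global stability results for the weak vector variational inequality, *J. Global Optim.* 32 (2005) 543–550.

[4] A. Dold, The fixed point index of fibre-preserving maps, *Invent. Math.* 25 (1974) 281–297.

[5] Z.M. Fang, S.J. Li and K.L. Teo, Painlevé-Kuratowski convergences for the solution sets of set-valued weak vector variational inequalities, *J. Inequal. Appl.* (2008), Article ID 435719.

[6] P. Franek and M. Krčál, Persistence of zero sets, *Homology Homotopy Appl.* 19 (2017) 313–342.

[7] K. Gęba, Algebraic topology methods in the theory of compact fields in Banach spaces, *Fund. Math.* 54 (1964) 177–209.

[8] S. Govindan, R. Laraki and L. Pahl, O'Neill's theorem for games, *Math. Oper. Res.* (2025), doi:10.1287/moor.2022.0304.

[9] S. Govindan and R. Wilson, Essential equilibria, *Proc. Natl. Acad. Sci. USA* 102 (2005) 15706–15711.

[10] M.B. Lignola and J. Morgan, Convergence of solutions of quasi-variational inequalities and applications, *Topol. Methods Nonlinear Anal.* 10 (1997) 375–385.

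[11] M.B. Lignola and J. Morgan, Approximations of quasi-variational problems including social Nash equilibria in abstract economies, CSEF Working Paper 268, 2010, revised 2012.

[12] M.B. Lignola, J. Morgan and V. Scalzo, Vector quasi-variational inequalities under perturbations, *Pac. J. Optim.* 2 (2006) 599–609.

[13] S. Mardešić and J. Segal, *Shape Theory*, North-Holland, Amsterdam, 1982.

[14] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956) 361–382.

[15] U. Mosco, Convergence of convex sets and of solutions of variational inequalities, *Adv. Math.* 3 (1969) 510–585.

[16] B. O'Neill, Essential sets and fixed points, *Amer. J. Math.* 75 (1953) 497–509.

[17] E. Spanier, Borsuk's cohomotopy groups, *Ann. of Math.* 50 (1949) 203–245.

[18] R.E. Stong, *Notes on Cobordism Theory*, Princeton University Press, Princeton, 1968.

[19] H. Toda, *Composition Methods in Homotopy Groups of Spheres*, Princeton University Press, Princeton, 1962.

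[20] G. Wang and Z. Xu, The triviality of the 61-stem in the stable homotopy groups of spheres, *Ann. of Math.* 186 (2017) 501–580.
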